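\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Non-Gaussian fluctuations of linear regions]
{Non-Gaussian fluctuations of linear-region growth in random
piecewise-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_n$ be the number of affine pieces of a composition of $n$ i.i.d.\ tent
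maps with slopes in $[2-\varepsilon,2+\varepsilon]$, the random deep network
introduced by \"Ozkan and Hirsch. We ask whether $\log N_n$ is asymptotically
normal. For every $\varepsilon<1$ and every layer law, we prove that
$(\log N_n-\lambda n)/\sqrt n$ converges in law to the maximum of $D$ jointly
Gaussian variables. Here $\lambda$ is the growth rate and $D$ is a power of two
determined by the support of the law. If the law has a density, the Gaussian
vector is nondegenerate. The limit is normal for all laws exactly when
$\varepsilon\le2-\sqrt2$, and nondegenerate maxima of $2^k$ variables occur once
$\varepsilon>2-2^{2^{-k}}$. Whenever the limit is not normal, the pressure of
$N_n$ has a second-order phase transition at the origin. The proofs rest on a
period-doubling decomposition for semigroups of tent maps and on a
supermultiplicative count that agrees with the true count on each band up to a
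tight random factor.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Depth allows a piecewise-linear network to have exponentially many linear
regions \cite{MPCB}. The basic example is Telgarsky's iterated tent map, which
doubles the count with each layer \cite{Tel}. Standard random initializations
produce far fewer regions \cite{HR}. \"Ozkan and Hirsch \cite{OH} proposed an
intermediate model, in which each layer is a tent map with two random slopes in
$[2-\varepsilon,2+\varepsilon]$, for some $\varepsilon<1$. For the number $N_n$
of affine pieces at depth $n$, they constructed the pressure
$\Lambda(q)=\lim n^{-1}\log\E[N_n^q]$ and proved large-deviation bounds.

This paper concerns typical fluctuations in the same model: \emph{is
$\log N_n$ asymptotically normal?} One expects so, since each independent layer
multiplies the count by a factor between $1$ and $2$. The answer is yes for
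every layer law if $\varepsilon\le2-\sqrt2$, and no in general for every larger
$\varepsilon$.

The reason is that the layers may permute several intervals, called bands, in a
cycle. Inputs from different bands then reach the peak at different depths. They
use the same random slopes in different ways, so their affine-piece counts have
a common growth rate but different fluctuations. The total count follows the
largest of them. We show that this is the only obstruction to normality, and that
it always takes effect when there are at least two bands and the peak location is
random.

For a single interval map, the growth rate of the number of monotone pieces is
the topological entropy \cite{MS}. The band structure of a single skew tent map
is classical \cite{ITN}, and its entropy is strictly increasing in both slopes
\cite{MV}. For random interval maps, transfer-operator theory has been developed
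under a covering condition \cite{Buz,AFGV1} or in the presence of a full branch
\cite{AFGV2}. These assumptions exclude bands. The lack of a general
decomposition of random systems into irreducible components is discussed in
\cite[Sec.~1]{AFGV2}. The closest precedent for our limit law is in random matrix
theory. Benoist and Quint \cite[Example~4.15]{BQ} obtain a maximum of Gaussian
variables for a product that is irreducible but not strongly irreducible. Here
there is no finite matrix model in general, and the cyclic structure has to be
derived from the geometry of the layers.

Our proof has three parts. First, a compact family of expanding tent maps either
exchanges two intervals or has a composition that sends all intervals of a given
length over a common interval. This resembles a dichotomy of Protasov and Voynov
for nonnegative matrices \cite{PV}. Iterating it produces the bands. Second, we
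address the lack of supermultiplicativity emphasized in \cite{OH}. We define a
weighted count that is exactly supermultiplicative, and show that on each band
its logarithm differs from that of the true count by an error bounded in $L^4$.
This gives the limit law and the expansion of $\Lambda$ on each side of $0$.
Third, we test the limiting covariance on periodic sequences of layers. It has
full rank because the Fourier coefficients of the period-doubling sequence do not
vanish.

The limit theorem and the pressure expansion need no assumption on the layer
law. The nondegeneracy theorem excludes laws carried by certain curves;
Remark~\ref{rem:exceptions} says what remains open for those.

Section~\ref{sec:results} states the results. Section~\ref{sec:bands} constructs
the bands, and Section~\ref{sec:lower} the supermultiplicative count.
Section~\ref{sec:clt} derives the limit law and the pressure expansion.
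Section~\ref{sec:rank} proves nondegeneracy and identifies the threshold.

\section{Model and main results}\label{sec:results}

After fixing notation, we state the limit theorem in
Section~\ref{subsec:limit}. The pressure and the noise threshold are treated in
Section~\ref{subsec:pressure}.

\subsection{Model}

Put $h(a,b):=ab/(a+b)$ and, for $0<\varepsilon<1$,
\[
U:=\{(a,b):a,b>1,\ h(a,b)\le1\},
\qquad
U_\varepsilon:=U\cap[2-\varepsilon,2+\varepsilon]^2 .
\]
For $\omega=(a,b)\in U$, the layer $T_\omega(x):=\min\{ax,b(1-x)\}$ maps $[0,1]$
into itself and has its peak at $c(\omega):=b/(a+b)$. Let $(\omega_n)_{n\ge1}$ be
i.i.d.\ with a law $\mu$ whose support $S$ is a compact subset of $U$. The model
of \cite{OH} is the case $S\subseteq U_\varepsilon$. We write $\kappa>1$ for the
smallest slope occurring in $S$.

Words are read from left to right: $T_{uv}=T_v\circ T_u$. Let $A(f;J)$ be the
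number of maximal subintervals of $J$ on which $f$ is affine. We call them the
\emph{branches} of $f$ on $J$. Set
\[
w_{s,t}:=(\omega_{s+1},\dots,\omega_t),\qquad
F_n:=T_{w_{0,n}},\qquad N_n:=A(F_n;[0,1]).
\]
A point whose orbit hits a peak is a strict local extremum of all later
compositions. Hence these points are exactly the breakpoints, and branches never
merge. Intervals are nondegenerate unless stated otherwise, and two intervals
\emph{overlap} if their interiors meet. Constants $C$ may depend on $\mu$ and
change from line to line.

By \cite{MS}, the topological entropy of one layer is
\[
H(\omega):=\lim_{n\to\infty}n^{-1}\log A(T_\omega^n;[0,1]).
\]
We use the following theorem of Misiurewicz and Visinescu \cite{MV}; see also
\cite[Sec.~1]{BK}. For distinct $(a,b),(a',b')\in U$,
\begin{equation}\label{eq:MV}
a\le a'\ \text{ and }\ b\le b'\quad\Longrightarrow\quad H(a,b)<H(a',b').
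\end{equation}

\subsection{Bands and the limit law}\label{subsec:limit}

A \emph{$d$-cycle} is a family $(I_j)_{j\in\Z/d\Z}$ of pairwise nonoverlapping
compact subintervals of $[0,1]$ such that $T_\omega(I_j)\subseteq I_{j+1}$ for
all $j$ and all $\omega\in S$. The \emph{band number} $D$ is the largest $d$ for
which a $d$-cycle exists. It depends only on $S$.

\begin{theorem}[Band number]\label{thm:bands}
The band number is a power of two, and $\kappa^D\le2$. Conversely, let $d\ge2$ be
a power of two and let $2-2^{1/d}<\varepsilon<1$. Then $U_\varepsilon$ contains a
nonempty open set $\Omega_d$ such that $D=d$ whenever $S\subseteq\Omega_d$.
\end{theorem}

The main result attaches one Gaussian variable to each band. Gaussian laws are
allowed to be degenerate.

\begin{theorem}[Limit law]\label{thm:clt}
There are $\lambda\in[\log\kappa,\log2]$, a $D$-cycle $(I_j)$, and a centered
Gaussian vector $G=(G_j)_{j\in\Z/D\Z}$ whose law is invariant under cyclic
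shifts, such that, jointly in distribution,
\[
\frac{\log A(F_n;I_j)-\lambda n}{\sqrt n}\longrightarrow G_j,
\qquad
\frac{\log N_n-\lambda n}{\sqrt n}\longrightarrow\max_jG_j .
\]
Moreover, $\E[\log N_n]=\lambda n+\sqrt n\,\E[\max_jG_j]+o(\sqrt n)$.
\end{theorem}

Write
\[
\bar G:=D^{-1}\sum_jG_j,\qquad
\sigma_+^2:=\Var G_0,\qquad \sigma_-^2:=\Var\bar G .
\]
By shift invariance, $\bar G$ is independent of $(G_j-\bar G)_j$. Thus
$\sigma_-\le\sigma_+$, with equality exactly when all $G_j$ coincide.

\begin{theorem}[Nondegeneracy]\label{thm:rank}
If $H$ is not constant on $S$, then $\sigma_->0$. If $c$ is not constant on $S$,
then the covariance matrix of $(G_j-\bar G)_j$ has rank $D-1$. If both hypotheses
hold, then $G$ has a density on $\mathbb R^D$.
\end{theorem}

By \eqref{eq:MV}, both hypotheses hold when $S$ contains two points that differ
in exactly one slope. By Fubini's theorem, this includes every law with a
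density. When $c$ is not constant, the $G_j$ are almost surely distinct. One band,
asymptotically uniform among the $D$ bands, then carries all but a vanishing
fraction of the affine pieces lying in bands.

\begin{example}[Two independent Gaussian variables]\label{ex:two}
Let $b=5/4$, and let $a$ have any nonconstant law on $[5/4,13/10]$. The intervals
$[4/9,5/9]$ and $[5/9,29/45]$ form a $2$-cycle. Since $(5/4)^4>2$, we have $D=2$.
All layers agree on the band to the right of the peaks. Hence the count on one
band depends only on the odd layers, and the count on the other only on the even
layers. The limit is the maximum of two independent $\mathcal N(0,\sigma_+^2)$
variables. In particular, $\sigma_+^2=2\sigma_-^2>0$ and
\[
\E[\log N_n]=\lambda n+\sigma_+\sqrt{n/\pi}+o(\sqrt n).
\]
\end{example}

\subsection{Pressure and the noise threshold}\label{subsec:pressure}

By \cite[Theorem~2.1 and Proposition~3.3]{OH}, submultiplicativity gives the
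existence of $\Lambda(q):=\lim_nn^{-1}\log\E[N_n^q]$ for all real $q$. For $q<0$,
this limit is the supremum of the sequence.

\begin{theorem}[Pressure at the origin]\label{thm:pressure}
As $q\to0^\pm$,
\[
\Lambda(q)=\lambda q+\tfrac12\sigma_\pm^2q^2+o(q^2).
\]
\end{theorem}

The two variances have a simple interpretation. One productive band is enough to
make $N_n$ large, while a small value of $N_n$ requires a small count on every
band.

\begin{theorem}[Sharp threshold for normality]\label{thm:threshold}
The variable $\max_jG_j$ is normal if and only if $\sigma_+=\sigma_-$. Otherwise
$\Lambda$ is not twice differentiable at $0$. If $c$ is not constant on $S$,
normality is equivalent to $D=1$. The limit is normal for every law on
$U_\varepsilon$ if and only if $\varepsilon\le2-\sqrt2$.
\end{theorem}

More generally, every law with a density and with support in $\Omega_d$ gives the
maximum of a nondegenerate $d$-dimensional Gaussian vector. The failure of
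normality therefore persists under perturbation of the layers.

\begin{remark}[Exceptional laws]\label{rem:exceptions}
The hypothesis on $c$ cannot be omitted. If $a=b$ almost surely, then $|F_n'|$ is
the product of the $n$ slopes. By \eqref{eq:Z} below, all $G_j$ then coincide,
whatever the value of $D$. We do not decide normality when $D\ge2$ and $c$ is a
constant other than $1/2$. Nor do we characterize when $\sigma_-=0$ for laws on
which $H$ is constant.
\end{remark}

\section{Proof of Theorem \ref{thm:bands} -- The band decomposition}
\label{sec:bands}

We first introduce a class of maps that contains the return maps to a band. We
then prove a dichotomy for this class and iterate it.

\subsection{Tents and invariant open sets}

A \emph{tent} on a compact interval $I$ is a map $f=\min\{L_f,R_f\}:I\to I$, where
$L_f$ and $R_f$ are affine functions with slopes $a_f>1$ and $-b_f<-1$ that agree
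at an interior point $c_f$ of $I$. Put $h_f:=h(a_f,b_f)$. For every interval
$J\subseteq I$,
\[
|f(J)|\ge h_f|J|,\qquad h_f>\frac{b_f}{1+b_f}>\frac12 .
\]
Taking $J=I$ shows that $(a_f,b_f)\in U$.

The function $f(x)-x$ is nonnegative at $\min I$ and strictly increasing up to
$c_f$. So the fixed point $p_f$ of $R_f$ lies in $(c_f,f(c_f))$. The \emph{core}
$K_f:=[f^2(c_f),f(c_f)]$ contains $c_f$ and $p_f$ in its interior, and
$f(K_f)=K_f$. The intervals $R_f^{-n}(K_f)$, $n\ge1$, lie in $[c_f,f(c_f)]$ and
shrink to $p_f$. Hence every neighborhood of $p_f$ has an iterate containing
$K_f$.

Let $\F$ be a compact family of tents on $I$, and write $f_w$ for the composition
along a word $w$ over $\F$. A nonempty open set $O\subseteq\inte I$ is
\emph{invariant} if $f(O\setminus\{c_f\})\subseteq O$ for all $f\in\F$. For a
component $X$ of $O$, the set $f(X\setminus\{c_f\})$ is an open interval. It lies
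in a unique component, denoted $f[X]$.

If $c_f\notin X$, then $|f[X]|$ is at least $|X|$ times the relevant slope.
Therefore a longest component $X_0$ contains all peaks, and no infinite path
$X,f[X],g[f[X]],\dots$ avoids $X_0$. Call a component \emph{reachable} if it lies
on a path starting at $X_0$. By considering the last visit to $X_0$, we see that
it has length greater than $|X_0|/2$. So there are finitely many reachable
components.

\subsection{Splitting or synchronization}

A \emph{splitting} of $\F$ is a pair of compact intervals $E_0,E_1\subseteq I$
with $\max E_0\le\min E_1$ such that, for all $f\in\F$,
\[
c_f\in\inte E_0,\qquad f(E_0)\subseteq E_1,\qquad f(E_1)\subseteq E_0 .
\]

\begin{lemma}[Splitting]\label{lem:split}
If the longest component $X_0$ of an invariant open set $O$ contains none of the
points $p_f$, then $\F$ has a splitting.
\end{lemma}

\begin{proof}
Normalize so that $X_0=(-1,0)$. In this proof all components are reachable ones,
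so their lengths lie in $(1/2,1]$. Write $R_f(x)=b_f(\beta_f-x)$. Since $p_f>c_f$,
the hypothesis gives $p_f\ge0$. Hence $\beta_f\ge0$ and $f(0)=b_f\beta_f\ge0$. The
component $f[X_0]$ contains $(f(0),f(c_f))$, so it lies to the right of $X_0$.
Applying $f$ to it shows that $b_f<2$.

\medskip\noindent
\emph{Step 1: $f(0)\ge\beta_g$ for all $f,g\in\F$.}
Suppose that $f(0)<\beta_g$. Since $0\notin O$ and $R_g(\beta_g)=0$, we have
$\beta_g\notin O$. So any component meeting $(0,\beta_g)$ is contained in it. One
such component is $f[X_0]$. Let $X$ be a longest one. Then $f[X]$ and $g[X]$ are
longer, and they miss $(0,\beta_g)$. On that interval $f<\beta_g$ and $g>0$. Thus
$f<0$ and $g>\beta_g$ on $X$, which means that
\[
X\subseteq(\beta_f,y),\qquad y:=\beta_g(1-1/b_g).
\]
In particular, $\beta_f+|X|\le y$ and $y>1/2$.

Every component $Y\subseteq(\beta_g,\infty)$ satisfies
$f(\sup Y)<-(|X|+|Y|)<-1$. So $f[Y]$ lies to the left of $X_0$. This applies to
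$Y=g[X]$. Following $X$ along $g,f,g$ gives $|X|b_gb_fa_g\le1$, and therefore
\begin{equation}\label{eq:three}
a_gb_fb_g<2 .
\end{equation}

Let $Z$ be a longest component other than $X_0$. Then $f[Z]=g[Z]=X_0$. If $Z$ were
to the right of $X_0$, then $g[Z]=X_0$ would force $Z\subseteq(\beta_g,\infty)$,
and hence $f[Z]\ne X_0$. So $Z$ is to the left of $X_0$. Put $z:=\sup Z$. Then
$g(z)\le0$. Also $f(z)>-1/2>-y$, because $f$ increases on $Z$ and
$f(Z)\subseteq X_0$ has length greater than $1/2$. We obtain
\begin{align*}
|c_f|&\le f(c_f)-f(0)\le|f[X_0]|\le|X|\le y,\\
c_f-z&\le f(c_f)-f(z)<b_f\beta_f+|X|+y\le(b_f+1)y .
\end{align*}
Thus $|z|<3b_fy$, and
\[
\frac{b_g^2\,y}{b_g-1}=g(0)\le L_g(0)=g(z)+a_g|z|<3a_gb_fy .
\]
By \eqref{eq:three}, $b_g^3/(b_g-1)<6$. But the minimum of $b^3/(b-1)$ over $b>1$
is $27/4$. This contradiction proves Step~1.

\medskip\noindent
\emph{Step 2: a separating interval.}
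By Step~1, every contraction $R_f^{-1}$ maps $[0,\max_g\beta_g]$ into itself. Let
$P=[P_-,P_+]$ be the smallest nonempty compact interval with this property,
allowing a single point. It exists because all such intervals contain every $p_f$.
We have $P_-\ge0$.

By minimality, $P$ is the convex hull of the compact set
$\bigcup_fR_f^{-1}(P)$. So each endpoint of $P$ lies in some $R_f^{-1}(P)$. Since
$b_f<2$, these two intervals cover $P$. Every point of $P$ therefore has an
infinite orbit inside $P$. No infinite path avoids $X_0$, so $P\cap O=\emptyset$.

Since $R_f(P)\supseteq P$, we have $R_f(P_+)\le P_-$ and $R_f(P_-)\ge P_+$.
Consequently, every $f$ sends the components on the right of $P$ to the left of
$P$. It sends $X_0$, and the components between $X_0$ and $P$, to the right of
$P$.

\medskip\noindent
\emph{Step 3: components to the left of $X_0$ are sent to the right of $P$.}
By monotonicity it suffices to treat the leftmost component, now denoted $Z$,
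assuming $Z\ne X_0$. Let $Y$ be the rightmost component. Each tent attains its
maximum in $X_0$, so $Y=e[X_0]$ for some $e\in\F$. Components to the left of $X_0$
move strictly to the right under every tent. Together with Step~2, this shows that
$Z$ is reached from the right of $P$. By monotonicity, $Z=g[Y]$ for some $g\in\F$.
With $B:=b_eb_g$,
\begin{equation}\label{eq:Zlength}
\frac{B}{1+b_e}<h_eb_g\le|Z|\le\frac1{a_f}\qquad(f\in\F).
\end{equation}

The map $R_e^{-1}\circ R_g^{-1}$ has a fixed point $\pi\in P$, and
$R_e(\pi)=R_g^{-1}(\pi)\in P$. The point $z:=g(e(0))=-(B-1)\pi$ belongs to
$\overline Z$, so $\pi>0$. If $f[Z]$ lies to the left of $P$, then
\begin{equation}\label{eq:bad}
f(0)\le f(z)+a_f|z|\le P_-+a_f(B-1)\pi .
\end{equation}

Consider first $f=e$. We have $e(0)=R_e(\pi)+b_e\pi\ge P_-+b_e\pi$. So
\eqref{eq:bad} would give $a_e(B-1)\ge b_e$, that is, $h_eb_g\ge1$. This
contradicts \eqref{eq:Zlength}. Hence $e[Z]$ lies to the right of $P$, and one
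more application of $e$ gives $|Z|a_eb_e\le1$. By \eqref{eq:Zlength},
$Bb_e<1+b_e$, or equivalently $(1+b_e)(B-1)<B$.

For any $f$, \eqref{eq:Zlength} now yields $a_f(B-1)<1$. On the other hand,
$f(0)=R_f(P_-)+b_fP_-\ge\pi+P_-$. Thus \eqref{eq:bad} fails for every $f$, which
proves Step~3.

\medskip
Let $E_0$ and $E_1$ be the closed convex hulls of the components on the left and
on the right of $P$. A tent attains its extrema on an interval at the endpoints or
at the peak. Steps~2 and~3 therefore show that $(E_0,E_1)$ is a splitting.
\end{proof}

\begin{lemma}[Synchronization]\label{lem:sync}
Suppose that $\F$ has no splitting. Then there is an invariant open set $O$ with
finitely many components and with the following properties. The closure
$\overline O$ and its convex hull $I'$ are mapped into themselves by every
$f\in\F$, and:
\begin{enumerate}
\item[(a)] Every compact $\Theta\subseteq O$ is covered by compact intervals
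$\Theta_1,\dots,\Theta_m\subseteq O$ such that, for every $\eta>0$ and all large
$\ell$, there are nonempty open sets $\mathcal B_i\subseteq\F^\ell$ with
\[
f_w(J)\supseteq\Theta_i
\qquad(w\in\mathcal B_i,\ J\subseteq I,\ |J|\ge\eta).
\]
\item[(b)] For some $\ell$, the inclusion $f_w(I')\subseteq\overline O$ holds on a
nonempty open subset of $\F^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $e\in\F$ with $p_e$ minimal, and put $K:=K_e$. For any interval $J$, the set
$O(J):=\bigcup_w\inte f_w(J)$ is invariant. Its longest component contains $c_e$.
By Lemma~\ref{lem:split}, it also contains some $p_g\ge p_e$, and hence $p_e$. So
some word maps $J$ over $K$.

One word does this simultaneously for any finite list of intervals. Indeed,
suppose that all images but the last contain $K$. Apply $e$ until the last image
$J'$ has $c_e$ in its interior, which must happen by expansion. All images now
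contain the interval $J'\cap K$. Then apply a word that maps $J'\cap K$ over $K$.

Take $O:=O(K)$. Its longest component $X_0=(u,v)$ contains $\inte K$. So all
components are reachable, and there are finitely many. The invariance of
$\overline O$ and $I'$ follows, since all peaks lie in $O$.

For (a), cover $\Theta$ by compact intervals $\Theta_i\subseteq\inte f_{w_i}(K)$.
Fix a finite list of intervals such that every interval of length at least $\eta$
contains one of them. Concatenate a word mapping this list over $K$, a power of
$e$, and $w_i$. The result can have any large length, and it maps each listed
interval over a neighborhood of $\Theta_i$. This is an open condition on the word.

For (b), take $f$ close to $e$. Then $p_f\in X_0$, so $f[X_0]=X_0$. Hence $f\le v$
and $f([u,v])\subseteq[u,v]$. If $x_0:=\min I'$ equals $u$, we are done. Otherwise
$e(x_0)>x_0$, since $e$ cannot map the leftmost component into itself. So $f(x)-x$
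is bounded below by a positive constant for $x\in[x_0,u]$ and $f$ near $e$. A
bounded number of such maps brings all of $I'$ into $[u,v]$.
\end{proof}

\subsection{Renormalization}

\begin{proposition}[Band decomposition]\label{prop:bands}
We have $D=2^k$ for some $k\ge0$, and $\kappa^D\le2$. There is a $D$-cycle $(I_j)$
with the following properties.
\begin{enumerate}
\item[(i)] All peaks $c(\omega)$, $\omega\in S$, lie in $\inte I_0$. If $0<j<D$ and
$j$ is an odd multiple of $2^i$, then $I_j$ lies to the right of $I_0$ for even $i$
and to the left for odd $i$.
\item[(ii)] After a reflection if $k$ is odd, the return maps $T_w|_{I_0}$,
$w\in S^D$, form a compact family of tents. It satisfies the conclusions of
Lemma~\ref{lem:sync} with $I'=I_0$.
\item[(iii)] For all sequences of layers in $S$,
\[
N_n\le C(1+n)^C\max_{0\le s\le n}A(T_{w_{s,n}};I_0).
\]
\end{enumerate}
\end{proposition}

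\begin{proof}
Start with the $1$-cycle $[0,1]$. Suppose that we have a $2^i$-cycle satisfying
(i), whose return maps are tents after $i$ reflections. Their slopes are at least
$\kappa^{2^i}$, so $\kappa^{2^i}\le2$.

If this family has a splitting $(E_0,E_1)$, define new bands with indices $j$ and
$j+2^i$, for $0\le j<2^i$, as the convex hulls of
\[
\bigcup_{w\in S^j}T_w(E_0)\qquad\text{and}\qquad\bigcup_{w\in S^j}T_w(E_1).
\]
Both lie in the old $I_j$. The layers are affine on the old $I_j$ for $j\ne0$, so
each new band is mapped into the next. An overlap between two new bands would be
carried to an overlap between $E_0$ and $E_1$. We have therefore obtained a
$2^{i+1}$-cycle. It satisfies (i), because in the original coordinate $E_1$ is to
the right of $E_0$ exactly when $i$ is even. Each new return map is a tent followed
by a decreasing branch, so it is a tent after one more reflection.

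The process stops at some stage $k$. Apply Lemma~\ref{lem:sync}, replace $I_0$ by
$I'$, and replace the other bands by the convex hulls of its images. This gives a
$2^k$-cycle with (i) and (ii).

Now take any $2^k+1$ intervals and iterate one layer. By expansion, each interval
eventually overlaps a band, and then continues to do so. At some time two of them
overlap $I_0$. By Lemma~\ref{lem:sync}(a), a further word makes their images
overlap. This cannot happen for distinct members of a cycle, so $D=2^k$.

For (iii), let $I^{(0)}\supseteq\dots\supseteq I^{(k)}$ be the bands containing the
peaks at the successive stages, and put $I^{(k+1)}:=I_0$. Consider an orbit of the
stage-$i$ tents that avoids $I^{(i+1)}$. Suppose that $i<k$. After one step, the
orbit is at most $\max E_1$. It uses left branches while it is to the left of
$E_0$. Once it enters the invariant convex hull of $E_0\cup E_1$, it uses only
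right branches. If $i=k$, it uses only left branches after the first step. In both
cases, its left--right itinerary has at most three constant runs.

An orbit of the original layers that avoids $I_0$ before time $s$ consists of at
most $k+1$ such stretches. It passes from stage $i$ to stage $i+1$ when the return
orbit enters $I^{(i+1)}$. Each stage-$i$ symbol stands for a fixed string of $2^i$
original symbols. Hence these orbits have at most $C(1+s)^C$ itineraries of length
$s$, and $F_s$ is injective on the points with a given itinerary. Every breakpoint
of $F_n$ first visits $I_0$ at some time $s<n$. Its position at that time is one of
at most $A(T_{w_{s,n}};I_0)+1$ points. Summing over $s$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
Only the converse remains. Choose $s$ with
$\max\{2-\varepsilon,2^{1/(2d)}\}<s<2^{1/d}$, and let $T:=T_{(s,s)}$ and
$p:=s/(1+s)$. The intervals $[1-p,p]$ and $[p,s/2]$ form a splitting, and $T^2$ on
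the first is affinely conjugate to $T_{(s^2,s^2)}$. Repeating this gives a
$d$-cycle for $T$ whose return map is conjugate to $T_{(s^d,s^d)}$.

Since $s^d<2$, the last map sends $[\eta,1-\eta]$ into its interior for small
$\eta>0$. Let $J$ be the corresponding interval in the interior of the peak band.
Then $J,T(J),\dots,T^{d-1}(J)$ are disjoint and $T^d(J)\subseteq\inte J$. Slight
enlargements give disjoint intervals, each mapped into the interior of the next.
This persists for all layers in a neighborhood $\Omega_d\subseteq U_\varepsilon$
of $(s,s)$, which we choose with all slopes above $2^{1/(2d)}$. If
$S\subseteq\Omega_d$, then $d\le D<2d$, so $D=d$.
\end{proof}

\section{A supermultiplicative lower count}\label{sec:lower}

From now on, $(I_j)$ is the cycle of Proposition~\ref{prop:bands}. Fix $\alpha\ge1$.
For an interval $J\subseteq I_j$ and a word $w$ over $S$, put
\[
\|J\|:=\frac{|J|}{|I_j|},\qquad \Psi(w;J):=\sum_{J'}\|T_w(J')\|^\alpha,
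\]
where $J'$ runs over the branches of $T_w$ on $J$. A compact subset of the interior
of a branch keeps its itinerary under small changes of $w$. Hence $\Psi$ is
continuous in $(w,J)$. Define
\[
N_j^+(w):=A(T_w;I_j),\qquad
N_j^-(w):=\inf_{J\subseteq I_j}\frac{\Psi(w;J)}{\|J\|^\alpha}.
\]
Summing over the branches of $T_u$ gives $\Psi(uv;J)\ge\Psi(u;J)N^-_{j+|u|}(v)$.
Therefore
\begin{equation}\label{eq:sandwich}
N_j^-(u)N^-_{j+|u|}(v)\le N_j^-(uv)\le N_j^+(uv)\le N_j^+(u)N^+_{j+|u|}(v).
\end{equation}
Let $\Delta_j:=\log(N_j^+/N_j^-)\ge0$ and $\Delta:=\max_j\Delta_j$. A single layer
has a branch on $J$ whose image has length at least $|J|/2$. So $N_j^-$ is bounded
below on one-letter words, and $\Delta(w)\le C|w|$.

\begin{proposition}[Comparison of the two counts]\label{prop:defect}
For all sufficiently large $\alpha$, we have $\sup_n\E[\Delta(w_{0,n})^4]<\infty$.
\end{proposition}

We first compare the branch count with the total variation
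$V(f;J):=\int_J|f'|$, the trajectory length of \cite{Rag}. We then show that the
variation depends little on the starting interval. For compositions $f,g$ of
layers, we will use
\[
V(g;f(J))\le V(g\circ f;J)=\sum_{J'}V(g;f(J'))\le A(f;J)\,V(g;f(J)),
\]
where the sum is over the branches of $f$ on $J$.

\subsection{Branch counts and variation}

Rescale $I:=I_0$ to length one. Let $O$ be the set from
Proposition~\ref{prop:bands}(ii), and let $m_0$ be its number of components. Group
the layers into blocks of $\nu D$, with $\nu$ so large that
\[
\rho:=\kappa^{\nu D}\ge(24m_0)^2 .
\]
The blocks define i.i.d.\ maps $g_1,g_2,\dots$ of $I$. They have absolute slopes at
least $\rho$ and at most $Q:=2^\nu\ge\rho$ branches. Until the end of the proof of
Proposition~\ref{prop:defect}, time is counted in blocks, and
$\Phi_{s,t}:=g_t\circ\dots\circ g_{s+1}$.

Nearby breakpoints can prevent short intervals from growing, as in Keller's
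W-maps \cite{Kel}. Call $g_t$ \emph{regular} if its breakpoints are more than
$\delta$ apart. Fix $\delta>0$, less than half the length of each component of $O$,
so small that a block is irregular with probability at most $1/Q$. Put
$\gamma_t:=2$ for regular blocks and $\gamma_t:=Q$ otherwise. Then
$\E[\gamma_t]\le3$, and $g_t$ has at most $\gamma_t$ branches on an interval of
length at most $\delta$.

Let $Z_t(J):=A(\Phi_{0,t};J)/V(\Phi_{0,t};J)$. Cutting the branch images into pieces
of length at most $\delta$ gives an inequality of Lasota--Yorke type \cite{LY}:
\begin{equation}\label{eq:LY}
Z_t(J)\le\frac{\gamma_t}{\rho}\bigl(Z_{t-1}(J)+\delta^{-1}\bigr),
\qquad Z_0(J)=|J|^{-1}.
\end{equation}
Set
\[
\Pi_{s,t}:=\prod_{s<i\le t}\frac{\gamma_i}\rho,\qquad
W_t:=\sum_{s\ge0}2^s\Pi_{0,s}+\delta^{-1}\sum_{0\le s<t}\Pi_{s,t}\ge1 .
\]
Since $\E[\Pi_{s,t}]\le4^{s-t}$, iterating \eqref{eq:LY} gives
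\begin{equation}\label{eq:Z}
Z_t(J)\le W_t\max\{1,2^{-t}/|J|\}\quad\text{for all }J,
\qquad \sup_t\E[W_t]<\infty .
\end{equation}

\subsection{Dependence on the starting interval}

Define
\[
\underline V_{s,n}:=\inf_{|J|\ge\delta}V(\Phi_{s,n};J),\qquad
\Gamma_{s,n}:=\log\frac{V(\Phi_{s,n};I)}{\underline V_{s,n}} .
\]
The images of two intervals need not become equal, because $\partial I$ may contain
a common repelling fixed point. The proof below therefore reveals the layers
backwards in time, and looks for a time at which a synchronizing word covers a
fixed share of the future variation.

\begin{lemma}\label{lem:tail}
For all $0\le s\le n$ and $u\ge1$, we have $\PP(\Gamma_{s,n}>u)\le Cu^{-8}$.
\end{lemma}

\begin{proof}
By stationarity, it suffices to treat $\Gamma_{0,n}$. Apply
Lemma~\ref{lem:sync}(a) with $\eta=\delta/4$ to the set of points of $O$ at distance
at least $\delta$ from $\partial O$. We obtain intervals $\Theta_1,\dots,\Theta_m$
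and sets $\mathcal B_1,\dots,\mathcal B_m$ of words, which we take to be $\ell$
blocks long. Each $\mathcal B_i$ has positive probability, since $S$ is the support
of $\mu$.

For $0\le t\le n$, put $Y_t:=V(\Phi_{t,n};\overline O)$. Then $Y_t\le QY_{t+1}$ for
$t<n$. Call $t$ \emph{spread} if $V(\Phi_{t,n};\Theta_i)\ge Y_t/(2m)$ for some $i$,
and let $i(t)$ be the least such index. These data depend only on
$g_{t+1},\dots,g_n$. If $t<n$ is not spread, then at least half of $Y_t$ comes from
$2m_0$ subintervals of $\overline O$ of length $\delta$. In that case
\begin{equation}\label{eq:notspread}
Y_t\le4m_0\gamma_{t+1}Y_{t+1}.
\end{equation}

Call $t$ \emph{good} if $\underline V_{0,n}\ge c_0\rho^tY_t$, where
$c_0:=\delta\rho^{-\ell}/(4m)$. The time $n$ is good, since
$\underline V_{0,n}\ge\delta\rho^n$ and $Y_n\le1$. With $c_1:=\log\rho/(5\log Q)$, we
claim that, uniformly in $n\ge t\ge1$,
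\begin{equation}\label{eq:claim}
\PP\bigl(t\text{ is good and no time in }[c_1t,t)\text{ is good}\bigr)\le Ct^{-9}.
\end{equation}
We may assume that $t$ is large. By Markov's inequality, outside an event of
probability at most $2^{-t}+Ct^{-9}$,
\begin{equation}\label{eq:typical}
\prod_{s=1}^t4m_0\gamma_s\le\rho^{t/2}
\qquad\text{and}\qquad \max_{s\le t}W_s\le t^{10}.
\end{equation}
If $t$ is good, then $Y_0\ge\underline V_{0,n}\ge c_0\rho^tY_t$. Under
\eqref{eq:typical}, it follows from \eqref{eq:notspread} that the number $t'$ of
spread times in $[0,t)$ satisfies $Q^{t'}\ge c_0\rho^{t/2}$. So at least $c_1t$ times
in $[c_1t,t)$ are spread.

Put $r:=\lceil10\log_2t\rceil$. Without conditioning on the preceding events, scan
the times in $[c_1t,t)$ downwards. At a spread time $s$, make a trial by revealing
$g_{s-r-\ell+1},\dots,g_s$. The trial succeeds if the first $r$ of these blocks are
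regular and the last $\ell$ form a word in $\mathcal B_{i(s)}$. Then resume the scan
at time $s-r-\ell$. Each trial uses blocks not yet revealed. Its conditional success
probability is therefore at least
\[
(1-1/Q)^r\min_i\PP(\mathcal B_i)\ge t^{-1/2}/C .
\]
If $c_1t$ of the scanned times are spread, there are at least $c_1t/(r+\ell)$ trials.
The probability that this many trials occur and all fail is at most
$\exp(-t^{1/2}/(C\log t))$.

Suppose that \eqref{eq:typical} holds and that a trial at $s$ succeeds. Let
$|J|\ge\delta$. By \eqref{eq:Z}, $Z_{s-r-\ell}(J)\le t^{10}/\delta$. Applying
\eqref{eq:LY} to the $r$ regular blocks gives $Z_{s-\ell}(J)\le2/\delta$. Hence the
branches of $\Phi_{0,s-\ell}$ on $J$ with image shorter than $\delta/4$ carry at most
half of its variation. There are thus at least $\delta\rho^{s-\ell}/2$ other branches,
and the next $\ell$ blocks map the image of each over $\Theta_{i(s)}$. It follows that
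\[
V(\Phi_{0,n};J)\ge\tfrac12\delta\rho^{s-\ell}\,\frac{Y_s}{2m}=c_0\rho^sY_s .
\]
So $s$ is good, and \eqref{eq:claim} is proved.

Let $1\le u\le n$ be an integer. Sum \eqref{eq:claim} over $t>u/c_1$ and descend from
the good time $n$. With probability at least $1-Cu^{-8}$, some $t\in[u,u/c_1]$ is
good. By Lemma~\ref{lem:sync}(b), $\Phi_{0,u}(I)\subseteq\overline O$ except with
probability exponentially small in $u$. When both hold,
\[
V(\Phi_{0,n};I)\le Q^tY_t\le c_0^{-1}Q^{u/c_1}\underline V_{0,n},
\]
so $\Gamma_{0,n}\le Cu$. If $u>n$, this bound holds deterministically.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
By \eqref{eq:sandwich}, $\Delta_j(uv)\le\Delta_j(u)+\Delta_{j+|u|}(v)$. After removing
boundedly many letters at both ends, it suffices to bound $\Delta_0(w)$ for a word
$w$ of $n$ blocks. Let $2^\alpha\ge eQ$, $W:=W_n$, and
$\Gamma:=\max_{0\le t\le n}(\Gamma_{t,n}-t)\ge0$. Lemma~\ref{lem:tail} gives
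$\PP(\Gamma>u)\le Cu^{-7}$. It is therefore enough to show that, for all
$J\subseteq I$,
\begin{equation}\label{eq:goal}
\Psi(w;J)\ge e^{-\Gamma}W^{-2\alpha}|J|^\alpha A(\Phi_{0,n};I).
\end{equation}
By Jensen's inequality,
\[
\Psi(w;J)\ge A(\Phi_{0,n};J)Z_n(J)^{-\alpha}=V(\Phi_{0,n};J)Z_n(J)^{1-\alpha}.
\]
If $|J|\le W2^{-n}$, then \eqref{eq:Z} gives $Z_n(J)\le W^22^{-n}/|J|$. So
$\Psi(w;J)\ge W^{-2\alpha}|J|^\alpha Q^n$, which implies \eqref{eq:goal}.

Otherwise, let $t$ be the first time with $|\Phi_{0,t}(J)|\ge\delta$. For $s\le t$,
\[
1\ge|\Phi_{0,s}(J)|\ge|J|/\Pi_{0,s}\ge2^s|J|/W .
\]
Hence $2^t\le W/|J|<2^n$, and
\[
V(\Phi_{0,n};J)\ge\underline V_{t,n}
\ge e^{-\Gamma}(eQ)^{-t}V(\Phi_{0,n};I)
\ge e^{-\Gamma}(|J|/W)^\alpha V(\Phi_{0,n};I).
\]
Now $Z_n(J)\le W$ and $Z_n(I)\le W$, so \eqref{eq:goal} follows again.
\end{proof}

We record a consequence for a single map, for use in Section~\ref{sec:rank}.

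\begin{lemma}\label{lem:single}
Let $f$ be a tent, $\alpha\ge1$ and $\eta>0$. Uniformly over intervals $J$ with
$|J|\ge\eta$, both $A(f^n;J)$ and the sum of $|f^n(J')|^\alpha$ over the branches $J'$
of $f^n$ on $J$ equal $\exp(nH(a_f,b_f)+o(n))$.
\end{lemma}

\begin{proof}
Extend $f$ to $[z,R_f^{-1}(z)]$, where $z$ is the fixed point of $L_f$. After
rescaling, $f=T_\omega$ with $\omega=(a_f,b_f)$, and the upper bounds are immediate.
It remains to bound the sum from below. By monotonicity, we may take $\alpha$ large
and restrict $J$ to a finite list. Use the bands of the point mass at $\omega$. For
some $t$, a branch image of $f^t$ on $J$ overlaps $I_0$. So the sum is at least a
constant times $N_0^-(\omega^{n-t})$. By Proposition~\ref{prop:defect}, this is
comparable to $N_0^+(\omega^{n-t})$, whose growth rate is $H(\omega)$ by
Proposition~\ref{prop:bands}(iii).
\end{proof}

\section{Proofs of Theorems \ref{thm:clt} and \ref{thm:pressure} --
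The limit law and the pressure}\label{sec:clt}

Fix $\alpha$ as in Proposition~\ref{prop:defect}, and put $\xi_j:=\log N_j^+$. If the
words $w^1,\dots,w^m$ have lengths divisible by $D$, then \eqref{eq:sandwich} gives
\begin{equation}\label{eq:additive}
0\le\sum_{i=1}^m\xi_j(w^i)-\xi_j(w^1\cdots w^m)\le\sum_{i=1}^m\Delta(w^i).
\end{equation}
We pass from this to a Gaussian limit by the subdivision method used for functionals
of the range of a random walk; see, for example, \cite{JP,ASS}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
One more layer changes each logarithmic count by at most $\log2$. So we may take $n$
divisible by $D$. By \eqref{eq:additive} and Fekete's lemma,
$\E[\xi_j(w_{0,n})]=\lambda_jn+O(1)$. By \eqref{eq:sandwich}, both $\xi_j(w_{0,n})$ and
$\xi_{j+1}(w_{1,n+1})$ are at bounded $L^4$ distance from $\xi_j(w_{0,n+1})$. Thus the
$\lambda_j$ have a common value $\lambda$, and any limit law of the normalized vector
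is invariant under cyclic shifts. The bounds
$\kappa^n|I_j|\le N_j^+(w_{0,n})\le2^n$ give the range of $\lambda$.

For $\theta\in\mathbb R^D$, put
\begin{equation}\label{eq:zeta}
\zeta(w):=\sum_j\theta_j\bigl(\xi_j(w)-\lambda|w|\bigr).
\end{equation}
Let $s_n$ be the standard deviation of $\zeta(w_{0,n})$. By \eqref{eq:additive},
$|s_{mn}-\sqrt m\,s_n|\le Cm$. The case $m=2$ shows that $s_{2^in}/\sqrt{2^in}$
converges, as $i\to\infty$, to a limit within $C/\sqrt n$ of $s_n/\sqrt n$. The general
case shows that this limit is the same for $n$ and $mn$. It is therefore a constant
$\sigma(\theta)$, and
\begin{equation}\label{eq:sd}
s_n=\sigma(\theta)\sqrt n+O(1).
\end{equation}

Let $t_n$ be the centered $L^4$ norm of $\zeta(w_{0,n})$. Write $n=n_1+n_2$ with $n_1,n_2$
divisible by $D$ and $|n_1-n_2|\le D$. Then
\[
t_n\le\bigl(t_{n_1}^4+t_{n_2}^4+6s_{n_1}^2s_{n_2}^2\bigr)^{1/4}+C
\le2^{1/4}\max\{t_{n_1},t_{n_2}\}+C\sqrt n .
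\]
Induction gives $t_n\le C\sqrt n$.

Cut $w_{0,n}$ into $m=\lfloor n^{1/4}\rfloor$ words of equal length divisible by $D$ and
a remainder of length less than $mD$. By \eqref{eq:additive}, $\zeta(w_{0,n})$ is a sum
of $m$ centered i.i.d.\ variables, up to an $L^2$ error $O(m)$. Their fourth moments
sum to $O(n^2/m)$. Lyapunov's theorem shows that $\zeta(w_{0,n})/\sqrt n$ converges in
law to $\mathcal N(0,\sigma(\theta)^2)$. The Cram\'er--Wold device now gives the vector
$G$, with $\Var(\theta\cdot G)=\sigma(\theta)^2$.

Finally, \eqref{eq:sandwich} implies
$\xi_0(w_{s,n})\le\xi_{-s}(w_{0,n})+\Delta(w_{0,s})+\Delta(w_{s,n})$. Hence, by
Proposition~\ref{prop:bands}(iii),
\[
0\le\log N_n-\max_j\xi_j(w_{0,n})
\le C\log(2+n)+\max_{s\le n}\bigl(\Delta(w_{0,s})+\Delta(w_{s,n})\bigr).
\]
The right side has $L^4$ norm $O(n^{1/4})$. This proves the joint convergence. The
normalized variables are bounded in $L^4$, so their means converge too.
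\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}]
Fix $M\ge1$. As $q\to0$, choose $n=n(q)$ divisible by $D$ with $n|q|\to M$. Let $Y$ be
one of the variables $\log N_j^\pm(w_{0,n})$, or the average
$D^{-1}\sum_j\log N_j^-(w_{0,n})$. Put $\sigma=\sigma_+$ in the first case and
$\sigma=\sigma_-$ in the second. By the preceding proof and
Proposition~\ref{prop:defect},
\[
\E[Y]=\lambda n+O(1),\qquad \Var Y=\sigma^2n+o(n),\qquad
\E|Y-\E Y|^3=O(n^{3/2}).
\]
Also $|qY|\le CM$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\limsup_{q\to0}\,
\Bigl|\frac{n^{-1}\log\E[e^{qY}]-\lambda q}{q^2}-\frac{\sigma^2}2\Bigr|\le\frac CM ,
\end{equation}
with $C$ independent of $M$.

Cut $w_{0,mn}$ into words $w^1,\dots,w^m$ of length $n$. By \eqref{eq:sandwich} and
Proposition~\ref{prop:bands}(iii),
\[
\max_j\prod_iN_j^-(w^i)\le N_{mn}\le C(1+mn)^C\,2^n\max_j\prod_iN_j^+(w^i).
\]
For $q>0$, take $q$th moments and let $m\to\infty$. This gives
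\[
n^{-1}\log\E[N_0^-(w_{0,n})^q]\le\Lambda(q)\le\max_jn^{-1}\log\E[N_j^+(w_{0,n})^q].
\]
The expansion for $q>0$ follows from \eqref{eq:taylor} by letting $M\to\infty$.

For $q<0$, bound the maximum over $j$ in the lower estimate for $N_{mn}$ from below by
the geometric mean. Then $\Lambda(q)\le n^{-1}\log\E[e^{qY}]$ with $Y$ the average, and
\eqref{eq:taylor} gives the required upper bound. For the lower bound, use
$\Lambda(q)\ge n^{-1}\log\E[N_n^q]$, now with $n\sim M^2/q^2$. Theorem~\ref{thm:clt} and
Fatou's lemma yield
\[
\liminf_{q\uparrow0}\frac{\Lambda(q)-\lambda q}{q^2}
\ge\frac{\log\E[e^{-M\max_jG_j}]}{M^2}
\ge\frac{\sigma_-^2}2-\frac{\E[\max_jG_j]}M .
\]
The last step uses the independence of $\bar G$ and $\max_jG_j-\bar G$, and Jensen's
inequality. Let $M\to\infty$.
\end{proof}

\section{Proofs of Theorems \ref{thm:rank} and \ref{thm:threshold} --
Nondegeneracy and the threshold}\label{sec:rank}

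We show that a vanishing variance forces a linear relation between entropies of
periodic words, in the spirit of Liv\v sic's periodic-orbit criterion \cite{Liv}. We
then exhibit words that violate every such relation.

Let $w\in S^D$. An orbit that starts in $I_j$ and follows $www\cdots$ reaches $I_0$ in
fewer than $D$ steps. From then on, its returns to $I_0$ are governed by one tent, the
return map of a cyclic rotation of $w$. Let $H_j(w)$ be the value of $H$ at the slopes
of this tent. In this section, $w^m$ denotes the $m$-fold repetition of $w$. Removing
the initial and final incomplete periods and applying Lemma~\ref{lem:single} gives, for
fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:periodic}
N_j^+(w^m)=e^{mH_j(w)+o(m)},\qquad
\inf_{J\subseteq I_j,\ \|J\|\ge\eta}\Psi(w^m;J)=e^{mH_j(w)+o(m)} .
\end{equation}

\begin{lemma}[Periodic words]\label{lem:periodic}
If $\Var(\theta\cdot G)=0$, then $\sum_j\theta_j(H_j(w)-\lambda D)=0$ for every
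$w\in S^D$.
\end{lemma}

\begin{proof}
All words in this proof have length divisible by $D$. Let $\zeta$ be as in
\eqref{eq:zeta}. By \eqref{eq:sd}, $\zeta(w_{0,n})$ is bounded in $L^2$. Call a word
\emph{typical} if $|\zeta|\le M$ and $\Delta\le M$. Choose $M$ so that a random word of
any given length is typical with probability at least $0.9$. Define $\eta$ by
$\eta^\alpha=e^{-M}/2$.

Fix $m$. The word $w^m$ may have probability zero, and perturbing it may create
branches. We control these by appending a further word. Choose $r$ with
$\kappa^r\min_j|I_j|\ge2^{mD}$. For small $\eta'>0$, the set $\mathcal V$ of typical words
of length $r$ whose breakpoints are more than $\eta'$ apart has positive probability.
By the stability of itineraries, $w^m$ has a neighborhood $\mathcal U$ in $S^{mD}$ such
that, for $z\in\mathcal U$ and all $j$:
\begin{itemize}
\item all but at most $N_j^+(w^m)$ branches of $T_z$ on $I_j$ have images shorter than
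$\eta'$;
\item $\Psi(z;J)\ge\Psi(w^m;J)/2$ whenever $J\subseteq I_j$ and $\|J\|\ge\eta$.
\end{itemize}

We claim that there are $z\in\mathcal U$, $y\in\mathcal V$ and typical words $u,v$ such
that $uzyv$ is typical. Let $p>0$ be the probability of $\mathcal U\times\mathcal V$. In
a random word made of $K$ blocks of length $mD+r$, mark the blocks that lie in
$\mathcal U\times\mathcal V$. The expected number of marked blocks with typical prefix
and typical suffix is at least $0.81pK$. The total number of marked blocks is binomial.
So its expectation restricted to the event that the whole word is atypical is at most
$0.1pK+\sqrt K$. Taking $K$ large proves the claim.

An image shorter than $\eta'$ contains at most one breakpoint of $T_y$, and
$N_j^+(y)\ge2^{mD}$. Hence
\[
N_j^+(zy)\le N_j^+(w^m)N_j^+(y)+2\cdot2^{mD}\le3N_j^+(w^m)N_j^+(y).
\]
For a lower bound, note that $\Psi(u;I_j)\ge e^{-M}N_j^+(u)$. So at least
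$e^{-M}N_j^+(u)/2$ branches of $T_u$ on $I_j$ have an image $J$ with $\|J\|\ge\eta$. It
follows that
\[
N_j^+(uzyv)\ge\tfrac14e^{-3M}N_j^+(u)N_j^+(y)N_j^+(v)
\inf_{J\subseteq I_j,\ \|J\|\ge\eta}\Psi(w^m;J).
\]
With \eqref{eq:sandwich} and \eqref{eq:periodic}, the two estimates give
\[
\xi_j(uzyv)=\xi_j(u)+\xi_j(y)+\xi_j(v)+mH_j(w)+o(m).
\]
The words $u,y,v,uzyv$ are all typical, so
$m\,|\sum_j\theta_j(H_j(w)-\lambda D)|\le4M+o(m)$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Suppose that $\sigma_-=0$. Apply Lemma~\ref{lem:periodic} with all $\theta_j=1$ and
$w=\omega^D$. Here $H_j(w)=DH(\omega)$, by Lemma~\ref{lem:single} and
\eqref{eq:periodic}. So $H(\omega)=\lambda$ for every $\omega\in S$. This proves the first
assertion.

For the second, assume $D=2^k\ge2$. Choose $\omega=(a,b)$ and $\omega'=(r_La,r_Rb)$ in $S$
with different peak locations, which means $r_L\ne r_R$. Take $w:=\omega'\omega^{D-1}$.
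Let $\tau$ be the product of the absolute slopes of $T_\omega$ on $I_1,\dots,I_{D-1}$. For
an orbit starting in $I_j$, the letter $\omega'$ always acts on $I_j$. The corresponding
return tent therefore has slopes
\[
\begin{cases}
\tau\,(r_La,r_Rb),& j=0,\\
\tau\,(r_La,r_Lb),& I_j\text{ to the left of }I_0,\\
\tau\,(r_Ra,r_Rb),& I_j\text{ to the right of }I_0,
\end{cases}
\]
with all pairs reversed if $k$ is odd.

Put $s_j:=(-1)^i$ when $0<j<D$ is an odd multiple of $2^i$. By
Proposition~\ref{prop:bands}(i), $s_j$ records the side of $I_j$. If $D\ge4$, both sides
occur, and by \eqref{eq:MV} the value $H_0(w)$ lies strictly between the other two. If
$D=2$, then \eqref{eq:MV} gives $H_0(w)\ne H_1(w)$. In either case, there are
$x\in\mathbb R$, $y\ne0$ and $s_0\in(-1,1)$ with
\[
H_j(w)=x+ys_j\qquad(0\le j<D).
\]

Let $\chi$ be a root of unity of order $2^m$, where $1\le m\le k$. The sum of $\chi^j$ over
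the odd multiples of $2^i$ in $(0,D)$ equals $0$ for $i<m-1$, equals $-2^{k-m}$ for
$i=m-1$, and equals $2^{k-i-1}$ for $m\le i<k$. Consequently,
\[
\sum_{j=0}^{D-1}s_j\chi^j
=s_0+(-1)^m\Bigl(2^{k-m}+\sum_{i=m}^{k-1}(-1)^{i-m}2^{k-i-1}\Bigr).
\]
The bracket is at least $1$, while $|s_0|<1$. So the sum is nonzero, and
$\sum_j\chi^jH_j(w)\ne0$.

The covariance matrix of $G$ is real and circulant. Its eigenvectors are $(\chi^j)_j$,
for $\chi^D=1$. Suppose that the eigenvalue for some $\chi\ne1$ vanished. Then
Lemma~\ref{lem:periodic}, applied to the real and imaginary parts of the eigenvector,
would give $\sum_j\chi^jH_j(w)=0$. Hence these $D-1$ eigenvalues are positive, which is the
second assertion. The remaining eigenvalue is $D\sigma_-^2$, and the third assertion
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\sigma_+=\sigma_-$, then all $G_j$ coincide and their maximum is normal. If
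$\sigma_+>\sigma_-$, the maximum has positive mean, and
\[
\PP(G_0>x)\le\PP(\max_jG_j>x)\le D\,\PP(G_0>x)\qquad(x\in\mathbb R).
\]
The only normal law with these tail bounds is that of $G_0$, which is centered. So the
maximum is not normal. By Theorem~\ref{thm:pressure}, $\Lambda$ then has no second
derivative at $0$. If $c$ is not constant on $S$, Theorem~\ref{thm:rank} shows that
$\sigma_+>\sigma_-$ exactly when $D\ge2$.

Let $\varepsilon\le2-\sqrt2$ and $S\subseteq U_\varepsilon$. Then $\kappa\ge\sqrt2$, so
$D\le2$. If $D=1$, the limit is normal. If $D=2$ and $\omega=(a,b)\in S$, the return tent of
$\omega\omega$ has slopes $(b^2,ab)\in U$. Both are at least $2$, so both equal $2$. Thus
$\mu$ is the point mass at $(\sqrt2,\sqrt2)$, and $G=0$.

Conversely, let $\varepsilon>2-\sqrt2$. Any law with a density and with support in the set
$\Omega_2$ of Theorem~\ref{thm:bands} has $D=2$ and nonconstant $c$. Its limit is not
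normal.
\end{proof}

\end{document}
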